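# The Stochasticity Gap of Static Robust Solutions under Integer Recourse

Claude

*Autonomous unpublished manuscript*

We study two-stage stochastic mixed integer problems with non-negative costs, non-negative variables without upper bounds, and a bounded, non-negative, uncertain right hand side with $m$ components. Bertsimas and Goyal proved that the static robust solution costs at most twice the stochastic optimum if the uncertainty set is symmetric, the mean dominates its center, and all second-stage variables are continuous. We remove the last assumption. For every uncertainty set and probability measure, we characterize exactly the worst ratio of the two costs over all instances with integer recourse.

If the set and the measure are both symmetric, the factor of two survives. Under the mean condition alone it does not, and the worst case depends on the dependence among the components. It is exactly $4$ for independent components and for linear models with independent factors, exactly $6$ for exchangeable components, and $\log_2 m+O(\log\log m)$ for arbitrary measures. For measures generated by independent factors with locality parameter $D$, it is $\log_2 D+O(\log\log D)$, however large $m$ is. Each bound has a version for non-symmetric sets in terms of the ratio of mean to peak demand. Finally, in the symmetric case it is NP-hard to improve on the factor of two by any constant, even without integer variables.

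*Key words:* robust optimization; stochastic integer programming; stochasticity gap; coupling; local lemma

*MSC2020 Subject Classification:* Primary: 90C15, 90C17; Secondary: 90C11

---

**1. Introduction.** A two-stage stochastic problem asks for a recourse decision in every scenario. Its static robust counterpart asks for one decision that serves all scenarios. When only the right hand side is uncertain, the latter is a single deterministic problem, so it is natural to ask how much is lost by solving it instead.

Bertsimas and Goyal [3, Theorem 2.1] showed that the loss is at most a factor of two if the uncertainty set is symmetric, the mean of the right hand side dominates the center of the set, and the second-stage variables are continuous. Bertsimas, Goyal and Sun [5] extended this to convex sets and to several stages. Their two-stage bound is $1+\rho/s$, where $s$ measures the symmetry of the set and $\rho$ is its translation factor. Later work on static solutions [2, 4] concerns worst-case objectives with uncertain constraint coefficients.

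The bounds for the stochastic problem rest on averaging the optimal recourse decisions. This step is unavailable when recourse means buying machines, opening facilities or dispatching vehicles. Accordingly, [3] allows integer recourse in its comparison with the worst-case adaptive problem, but not in its comparison with the stochastic problem. Work on convex approximations of integer recourse, such as [22], gives error bounds of a different, additive kind. To our knowledge, the power of static solutions for stochastic problems with integer recourse has not been determined.

In this paper we determine it. Integer solutions cannot be averaged, but they can be added. We therefore look for a few *dependent* scenarios, each with the given distribution, whose sum dominates the whole uncertainty set. We show that a randomized form of this argument always gives the best possible bound, and we compute that bound for several classes of measures.

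**1.1 Models.** Let $\mathcal U\subset\mathbb R^m_+$ be a bounded Borel set other than $\{0\}$, and let $b$ be a random vector with law $\mu$ on $\mathcal U$. An *instance* consists of real matrices $A,B$, cost vectors $c,d\ge0$, and the domains
$$X=\mathbb R_+^{n_1-p_1}\times\mathbb Z_+^{p_1},\qquad Y=\mathbb R_+^{n_2-p_2}\times\mathbb Z_+^{p_2}.$$
The stochastic and robust problems of [3] are
$$z_{Stoch}=\inf\{c^Tx+\mathbb E_\mu[d^Ty(b)]\mid Ax+By(b)\ge b\ \ \forall b\in\mathcal U,\ x\in X,\ y:\mathcal U\to Y\text{ Borel}\},$$
$$z_{Rob}=\inf\{c^Tx+d^Ty\mid Ax+By\ge b\ \ \forall b\in\mathcal U,\ x\in X,\ y\in Y\}.$$
Unlike [3, Theorem 2.1], we place no restriction on $p_2$. As in [3], the model does not include binary variables.

**DEFINITION 1.1** *The stochasticity gap $\Gamma(\mathcal U,\mu)$ is the least $K\in[1,\infty]$ such that $z_{Rob}\le K\cdot z_{Stoch}$ for every instance.*

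We write $\Gamma$ when $\mathcal U$ and $\mu$ are clear, and $\mathbf 1$ for the vector of ones. Define the peak demand $h$ and the mean-to-peak ratio $\alpha$ by
$$h_j=\sup_{b\in\mathcal U}b_j,\qquad \alpha=\min_{j:\,h_j>0}\frac{\mathbb E_\mu[b_j]}{h_j}.$$

The set $\mathcal U$ is *symmetric* about $b^0\in\mathcal U$ if $2b^0-\mathcal U=\mathcal U$. The measure $\mu$ is symmetric about $b^0$ if $2b^0-b$ has law $\mu$. A symmetric set in $\mathbb R^m_+$ has $h\le2b^0$. Hence the hypothesis $\mathbb E_\mu[b]\ge b^0$ of [3, Theorem 2.1] implies $\alpha\ge1/2$. Similarly, the hypothesis of [5] implies $\alpha\ge(1+\rho/s)^{-1}$. If all variables are continuous, the averaging argument gives the bound $1/\alpha$.

We consider three further classes of measures.

**DEFINITION 1.2** *The measure $\mu$ is a monotone factor model if it is the law of a vector with components $b_j=\sum_{l=1}^r\varphi_{jl}(\xi_l)$, where $\xi_1,\dots,\xi_r$ are independent and uniform on $(0,1)$, and each $\varphi_{jl}$ is bounded and either non-decreasing or non-increasing.*

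Taking quantile functions shows that this class contains all product measures. It also contains all linear models $b=b^0+W\zeta$ with independent bounded factors $\zeta_l$ and an arbitrary real matrix $W$.

**DEFINITION 1.3** *The measure $\mu$ is exchangeable if the law of $(b_j/h_j)_{j:\,h_j>0}$ is invariant under permutations of the coordinates.*

An example is the uniform measure on a permutation invariant convex body, such as a budget set.

**DEFINITION 1.4** *Let $D\ge1$ be an integer. The measure $\mu$ is $D$-local if it is the law of a vector with components $b_j=\varphi_j(\xi_l:l\in S_j)$, where $\xi_1,\dots,\xi_r$ are independent random vectors, each $\varphi_j$ is a Borel function into $[0,h_j]$, and*
$$\sum_{l\in S_j}\Delta_l\le D\quad\text{for all }j,\qquad\text{where }\Delta_l=|\{j\mid l\in S_j\}|.$$

Every measure is $m$-local, with the single factor $\xi_1=b$. Independent blocks of at most $D$ rows form a $D$-local measure. If each row uses at most $w$ factors and each factor enters at most $\Delta$ rows, the measure is $w\Delta$-local.

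**1.2 Our Contributions.** We first characterize $\Gamma(\mathcal U,\mu)$ for every pair $(\mathcal U,\mu)$ (Theorem 2.1). We then evaluate its worst case for the classes in Table 1.

| Measure | $\alpha\ge1/2$ | $\alpha\ge a$, for fixed $a\in(0,1)$ |
|---|---|---|
| Symmetric, on a symmetric set | $2^*$ | – |
| Monotone factor model | $4^*$ | $\lceil2/a\rceil^*$ |
| Exchangeable | $6^*$ | $(3/a)^*$ |
| $D$-local | $\log_2D+O(\log\log D)^\dagger$ | $\lambda^{-1}\ln D+O_a(\log\log D)^\dagger$ |
| Arbitrary | $\log_2m+O(\log\log m)^\dagger$ | $\lambda^{-1}\ln m+O_a(\log\log m)^\dagger$ |

Table 1: Stochasticity gap with integer recourse, where $\lambda=-\ln(1-a)$. A $*$ marks the exact supremum over the class. A $\dagger$ marks a bound that is tight up to the second term.

**Symmetric measures.** For symmetric sets and measures, the bound of [3] holds with arbitrary integer recourse and no loss in the constant. When $\mu$ has no atom at $h$, we give a necessary and sufficient condition for the factor of two (Theorem 2.2). We also show that, unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm beats this factor by a constant in the symmetric case (Theorem 2.3). The tight example of [3] limits only static solutions.

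**The mean condition.** The remaining rows of Table 1 cover the full hypothesis of [3, Theorem 2.1] without the restriction $p_2=0$. The last column extends the two-stage bound of [5] to integer recourse. With continuous variables the bound $1/\alpha$ involves only the means. With integer recourse the dependence structure matters, and the factor of two fails even for product measures on a hypercube.

**Related techniques.** Subadditivity of mixed integer value functions is classical [6]. The duality in Theorem 2.1 is of the kind used by Carr and Vempala [7] for integrality gaps. Couplings with a prescribed sum are studied under the name of complete mixability [23]. We use antithetic variates [14], stratification as in Latin hypercube sampling [16], and an exchange argument from matrix rearrangement problems [10]. Feige [12] proved the analogue of Theorem 3.1 for subadditive set functions and independently sampled elements.

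Once Theorem 2.1 is available, a logarithmic bound for finitely supported $\mu$ also follows from rounding results for covering integer programs [8, 9]. For $\alpha=1/2$ these give $(2+o(1))\ln m\approx1.39\log_2m$, whereas we obtain the sharp leading constant. They do not give a bound in terms of $D$, because the columns of the covering program are scenarios, which may be dense. For that bound we combine the local lemma [11, 13] with random erasures, in the spirit of the thinning of Liggett, Schonmann and Stacey [15]. The erasures let us restore the law of each scenario exactly. The examples in Section 4.3 adapt standard set cover constructions (see [21]).

**Outline.** Section 2 contains the characterization, the symmetric case and the hardness result. Section 3 treats factor models and exchangeable measures. Section 4 treats local and arbitrary measures.

**2. Stochasticity Gap under Integer Recourse.** In this section, we reduce the stochasticity gap to a question about $\mu$ and $h$ alone, and answer it for symmetric measures.

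**2.1 An Exact Characterization.** Let $H=\{v\mid0\le v\le h\}$. A *cover* is a finite sequence $(v_1,\dots,v_N)$ in $H$ with $v_1+\dots+v_N\ge h$. A random cover $(V_1,\dots,V_N)$, whose length may also be random, has *load $K$* if
$$\mathbb E\Big[\sum_{i=1}^Nf(V_i)\Big]\le K\cdot\mathbb E_\mu[f(b)]\qquad\text{for all Borel }f:H\to[0,\infty].\tag{2.1}$$
In particular, $k$ random vectors that each have law $\mu$, and whose sum dominates $h$ almost surely, form a random cover of load $k$.

**THEOREM 2.1** *Let $1\le K<\infty$. Then $\Gamma(\mathcal U,\mu)\le K$ if and only if there is a random cover of load $K$.*

We need one lemma for each direction. Given an instance and $v\in\mathbb R^m_+$, let
$$Q(v)=\inf\{c^Tx+d^Ty\mid Ax+By\ge v,\ x\in X,\ y\in Y\}\in[0,\infty].$$

**LEMMA 2.1** *The function $Q$ is Borel, non-decreasing and subadditive. Moreover, $z_{Rob}=Q(h)$ and $z_{Stoch}\ge\mathbb E_\mu[Q(b)]$.*

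PROOF. Fixing the integer variables leaves the value function of a linear program, which is lower semicontinuous. So $Q$ is a countable infimum of Borel functions. Monotonicity is clear, and subadditivity holds because $X$ and $Y$ are closed under addition. A vector dominates every point of $\mathcal U$ exactly when it dominates $h$, which gives $z_{Rob}=Q(h)$. Every feasible policy satisfies $c^Tx+d^Ty(b)\ge Q(b)$ for all $b\in\mathcal U$, which gives the last claim. $\square$

**LEMMA 2.2** *Let $\mathcal V\subset H$ be finite, and let $\pi:H\to\mathcal V$ be Borel with $\pi(v)\ge v$. Let $q:\mathcal V\to\mathbb R_+$ satisfy $\sum_iq(v_i)\ge t$ for every cover with entries in $\mathcal V$. Then some instance has $z_{Rob}\ge t$ and $z_{Stoch}\le\mathbb E_\mu[q(\pi(b))]$.*

PROOF. Take no first-stage variables. For each $v\in\mathcal V$, take an integer second-stage variable with column $v$ and cost $q(v)$. A static solution is a cover, so it costs at least $t$. The policy that buys one unit of $\pi(b)$ is feasible for the stochastic problem. $\square$

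**PROOF OF THEOREM 2.1.** Suppose there is a random cover of load $K$. By Lemma 2.1, $Q(h)\le\sum_iQ(V_i)$. Taking expectations and applying (2.1) with $f=Q$,
$$z_{Rob}=Q(h)\le K\cdot\mathbb E_\mu[Q(b)]\le K\cdot z_{Stoch}.$$

Conversely, suppose $\Gamma\le K$. For $n\ge1$, let $\mathcal V_n$ be the set of points of $H$ whose $j$th coordinate is an integer multiple of $h_j/n$ for every $j$. Let $\pi_n$ round up to $\mathcal V_n$, and let $\mu_n$ be the law of $\pi_n(b)$. Every cover with entries in $\mathcal V_n$ contains a subcover of length at most $mn$, since $n$ entries suffice for each coordinate. Let $\mathcal C_n$ be the finite set of covers of length at most $mn$ with entries in $\mathcal V_n$, and let $C(v)$ be the multiplicity of $v$ in $C$. By linear programming duality,
$$\begin{aligned}t_n&:=\min_{q\ge0}\Big\{\sum_v\mu_n(v)q(v)\ \Big|\ \sum_vC(v)q(v)\ge1\ \ \forall C\in\mathcal C_n\Big\}\\&=\max_{w\ge0}\Big\{\sum_Cw_C\ \Big|\ \sum_Cw_C\,C(v)\le\mu_n(v)\ \ \forall v\in\mathcal V_n\Big\}.\end{aligned}$$
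Lemma 2.2, applied to an optimal $q$, gives $1\le Kt_n$. Take an optimal $w$ and choose $C$ with probability $w_C/t_n$. This random cover has load $K$ with respect to $\mu_n$.

Taking $f\equiv1$ shows that these random covers have expected length at most $K$. Their laws are therefore tight on the disjoint union $\bigsqcup_NH^N$, and a subsequence converges weakly. The covers form a closed set, so the limit is the law of a random cover $(V_1,\dots,V_N)$.

Let $f\ge0$ be continuous on $H$. The map $(v_1,\dots,v_N)\mapsto\sum_if(v_i)$ is continuous and non-negative, so the portmanteau theorem gives
$$\mathbb E\Big[\sum_if(V_i)\Big]\le K\lim_n\mathbb E_\mu[f(\pi_n(b))]=K\cdot\mathbb E_\mu[f(b)].$$
Both sides are integrals of $f$ against finite Borel measures on $H$. The inequality therefore extends to all non-negative Borel $f$. $\square$

The upper bound compares $z_{Rob}$ with $\mathbb E_\mu[Q(b)]$. Thus all our upper bounds hold even against a decision maker who sees $b$ before choosing $x$.

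Rows with $h_j=0$ play no role in covers, and rescaling a row preserves covers. By Theorem 2.1, we may therefore assume $h=\mathbf 1$ in Sections 3 and 4.

Our examples will be finitely supported measures $\mu_0$ on $[0,1]^m$. The next lemma shows that they can be given full support, so the gaps do not come from scenarios outside the support. Let $\mu_\eta$ be obtained from $\mu_0$ by replacing each coordinate, independently with probability $\eta>0$, by an independent uniform variable on $[0,1]$. This preserves independence and exchangeability, and the means converge as $\eta\to0$.

**LEMMA 2.3** *Let $q\ge0$ be a function on the support of $\mu_0$ with $\mathbb E_{\mu_0}[q]>0$. Suppose $\sum_iq(v_i)\ge t$ for every cover of $\mathbf 1$ with entries in that support. Then*
$$\liminf_{\eta\to0}\Gamma([0,1]^m,\mu_\eta)\ge t/\mathbb E_{\mu_0}[q].$$

PROOF. Let $\mathcal V$ be the support together with $\mathbf 1$, and set $q(\mathbf 1)=t$ if it is not yet defined. Let $\pi$ fix the support and send all other points to $\mathbf 1$. Apply Lemma 2.2, noting that $\mu_\eta\to\mu_0$ in total variation. $\square$

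**2.2 Symmetric Measures.** We can now decide when the factor of two survives integer recourse.

**THEOREM 2.2** *If $\mathcal U$ and $\mu$ are symmetric about the same point, then for every instance, with any number of integer variables in either stage,*
$$z_{Rob}\le2\cdot z_{Stoch}.$$
*More generally, $\Gamma\le2$ whenever*
$$\text{there are random vectors }b',b''\text{, each with law }\mu,\text{ such that }b'+b''\ge h\text{ almost surely.}\tag{2.2}$$
*If $\mu(\{h\})=0$, then $\Gamma\ge2$, with equality if and only if (2.2) holds.*

PROOF. Condition (2.2) gives a random cover of load $2$. In the symmetric case it holds with $b'=b$ and $b''=2b^0-b$, because $2b^0\ge h$.

Now let $\mu(\{h\})=0$, and consider a random cover of load $K$. Taking $f$ to be the indicator of $\{h\}$ in (2.1) shows that almost surely no entry equals $h$. Hence $N\ge2$ almost surely, and $f\equiv1$ gives $K\ge\mathbb E[N]\ge2$.

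If $K=2$, then $N=2$ almost surely. The sum of the laws of $V_1$ and $V_2$ is at most $2\mu$ and has the same total mass, so it equals $2\mu$. Listing $V_1,V_2$ in uniformly random order gives (2.2). $\square$

By Strassen's theorem [20], condition (2.2) says that $b$ stochastically dominates $h-b$. With continuous variables it is enough that the mean of $b$ dominates the mean of $h-b$.

**2.3 Hardness of Improving the Factor of Two.** Without integer variables, $z_{Rob}=Q(h)$ is the value of a linear program. We show that its guarantee is the best available in polynomial time, unless $\mathrm P=\mathrm{NP}$.

**THEOREM 2.3** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $z_{Stoch}$ within a factor of $2-\varepsilon$. This holds even if all variables are continuous, $\mathcal U$ is a symmetric polytope given by linear inequalities, and $\mu$ is uniform on $\mathcal U$.*

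PROOF. A label cover instance consists of a bipartite graph $(L,R,E)$, an alphabet $\Sigma$, and maps $\pi_{uv}:\Sigma\to\Sigma$ for $(u,v)\in E$. Its value $\mathrm{val}$ is the maximum, over labelings $\ell:L\cup R\to\Sigma$, of the fraction of edges with $\pi_{uv}(\ell(u))=\ell(v)$. For every $\delta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\delta$ [1, 19].

Take one first-stage variable $x$ of cost one, second-stage variables $y_{v\sigma},w_u$ of cost zero, and the constraints
$$y_{v\sigma}\ge1+z_{v\sigma}\quad(v\in R,\ \sigma\in\Sigma),$$
$$w_u-\sum_{v:(u,v)\in E}y_{v,\pi_{uv}(\sigma)}\ge0\quad(u\in L,\ \sigma\in\Sigma),\qquad x-\sum_{u\in L}w_u\ge0.$$
Here $z$ ranges over $Z=\{z\mid\sum_\sigma|z_{v\sigma}|\le1\ \forall v\}$. The right hand sides form a symmetric polytope in the non-negative orthant. Since $\Sigma$ is fixed, it has a description of polynomial size.

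In scenario $z$, a feasible recourse exists exactly when $x\ge|E|+g(z)$, where
$$g(z)=\sum_{u\in L}\max_{\sigma\in\Sigma}\sum_{v:(u,v)\in E}z_{v,\pi_{uv}(\sigma)},$$
and the recourse can be chosen continuous in $z$. The function $g$ is convex and non-decreasing. It is therefore maximized over $Z$ at a point where each block $z_v$ is a unit coordinate vector, that is, at a labeling of $R$. Hence $\max_Zg=|E|\cdot\mathrm{val}$ and
$$z_{Stoch}=(1+\mathrm{val})|E|.$$
The two cases differ by a factor of at least $2/(1+\delta)$, which exceeds $2-\varepsilon$ for small $\delta$. $\square$

The hardness comes from the requirement that the first-stage decision admit a recourse in every scenario. The theorem makes no claim about instances with complete recourse.

**3. Stochasticity Gap for Factor Models and Exchangeable Measures.** In this section, we drop symmetry and prove two bounds that do not depend on the dimension. We assume $\alpha>0$ and $h=\mathbf 1$.

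**3.1 Monotone Factor Models.**

**THEOREM 3.1** *If $\mu$ is a monotone factor model, then $\Gamma\le\lceil2/\alpha\rceil$. In particular, $\Gamma\le4$ if $\alpha\ge1/2$.*

PROOF. Let $r_{jl}=\sup\varphi_{jl}-\inf\varphi_{jl}$. A monotone function on $(0,1)$ approaches its supremum and infimum at the endpoints. Since the factors are independent, the essential supremum and essential infimum of $b_j$ differ by $\sum_lr_{jl}$. Thus $\sum_lr_{jl}\le1$.

Let $k=\lceil2/\alpha\rceil$. For $i=1,\dots,k$, let $\xi^i_l$ be the fractional part of $\xi_l+i/k$, and put $b^i_j=\sum_l\varphi_{jl}(\xi^i_l)$. Each $b^i$ has law $\mu$.

Almost surely, exactly one of $\xi^1_l,\dots,\xi^k_l$ lies in each interval $I_s=((s-1)/k,s/k)$. Therefore both $\sum_i\varphi_{jl}(\xi^i_l)$ and $k\int_0^1\varphi_{jl}$ lie between
$$\sum_{s=1}^k\inf_{I_s}\varphi_{jl}\qquad\text{and}\qquad\sum_{s=1}^k\sup_{I_s}\varphi_{jl}.$$
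By monotonicity these two sums differ by at most $r_{jl}$. Summing over $l$,
$$\sum_{i=1}^kb^i_j\ge k\,\mathbb E_\mu[b_j]-\sum_lr_{jl}\ge k\alpha-1\ge1.$$
So $(b^1,\dots,b^k)$ is a random cover of load $k$. $\square$

**3.2 Exchangeable Measures.**

**THEOREM 3.2** *If $\mu$ is exchangeable, then $\Gamma\le3/\alpha$. In particular, $\Gamma\le6$ if $\alpha\ge1/2$.*

We first cover $\mathbf 1$ by rearrangements of a single vector. Write $\bar v$ for the average of the coordinates of $v$.

**LEMMA 3.1** *For $v\in[0,1]^m$ and $k\ge1$, there are rearrangements $v^1,\dots,v^k$ of $v$ such that $\sum_iv^i\ge(k\bar v-1)\mathbf 1$.*

PROOF. Choose the rearrangements so that $s=\sum_iv^i$ has the least Euclidean norm. Suppose $s_j-s_{j'}>1$ for some $j,j'$. Then $\delta=v^i_j-v^i_{j'}\in(0,1]$ for some $i$. Exchanging these two entries of $v^i$ changes $\|s\|^2$ by $-2\delta(s_j-s_{j'}-\delta)<0$, a contradiction. So the coordinates of $s$ differ by at most one, and their average is $k\bar v$. $\square$

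**PROOF OF THEOREM 3.2.** Fix an instance and a non-zero $v\in[0,1]^m$. Let $k=\lceil2/\bar v\rceil$, so that $k\le3/\bar v$. Lemma 3.1 gives a cover $(v^1,\dots,v^k)$ by rearrangements of $v$.

Let $\tau$ be a uniformly random permutation of the coordinates. Then $(\tau v^1,\dots,\tau v^k)$ is a cover, and each entry is distributed as $\tau v$. By Lemma 2.1, $Q(\mathbf 1)\le k\,\mathbb E_\tau[Q(\tau v)]$, so
$$\bar v\,Q(\mathbf 1)\le3\,\mathbb E_\tau[Q(\tau v)].$$
This also holds for $v=0$, with the convention $0\cdot\infty=0$. Integrating over $v$ with respect to $\mu$ and using exchangeability, we get $\alpha\,z_{Rob}\le3\,\mathbb E_\mu[Q(b)]\le3\,z_{Stoch}$. $\square$

**3.3 Tight Examples.**

**THEOREM 3.3** *Let $a\in(0,1)$. Consider all $m$ and all measures with full support on $\mathcal U=[0,1]^m$ and $\alpha\ge a$. The supremum of $\Gamma$ is $\lceil2/a\rceil$ over product measures and $3/a$ over exchangeable measures.*

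PROOF. The upper bounds are Theorems 3.1 and 3.2. For the lower bounds we apply Lemma 2.3 to measures whose means strictly exceed $a$.

*Product measures.* Let $k=\lceil2/a\rceil-1$, so that $ka<2$. Choose $a<p<p'<1$ with $kp'<2$, and $\varepsilon>0$ with $(1-\varepsilon)p>a$. Let the $b_j$ be independent, equal to $1-\varepsilon$ with probability $p$ and to zero otherwise. Put $q(v)=1$ if $v$ has at most $p'm$ non-zero coordinates, and $q(v)=k+1$ otherwise.

A cover needs two non-zero entries in every coordinate. If it uses only vectors of cost one, its length is thus at least $2/p'>k$. Hence every cover costs at least $k+1$. By the law of large numbers, $\mathbb E[q(b)]\to1$ as $m\to\infty$. The supremum is therefore at least $k+1=\lceil2/a\rceil$.

*Exchangeable measures.* Let $p\in(a,1)$. With probability $1-p$, let $b=0$. Otherwise, let $b$ be zero in one uniformly random coordinate and $1-\varepsilon$ in the others. The means equal $p(1-\varepsilon)(1-1/m)$, which exceeds $a$ for small $\varepsilon$ and large $m$. Put $q(0)=0$ and $q(v)=1$ for $v\ne0$.

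The first non-zero entry of a cover vanishes in some coordinate, and that coordinate needs two further non-zero entries. So every cover costs at least $3$, while $\mathbb E[q(b)]=p$. Let $p\downarrow a$. $\square$

For $a=1/2$, these examples satisfy every hypothesis of [3, Theorem 2.1] except $p_2=0$.

**4. Stochasticity Gap under General Dependence.** In this section, we show that the gap is logarithmic in the range of the dependence, and we determine the leading constant. Again $h=\mathbf 1$.

**4.1 Local Measures.**

**THEOREM 4.1** *Let $\mu$ be $D$-local, and let $\alpha\ge a$ with $a\in(0,1)$. If an integer $n\ge2/a$ satisfies*
$$15\,D\,(an)^2(1-a)^{n-2}\le1,\tag{4.1}$$
*then $\Gamma\le n+1$. Consequently, with $\lambda=-\ln(1-a)$,*
$$\Gamma\le\lambda^{-1}\ln D+O_a(\ln\ln(D+2)).$$
*If $\alpha\ge1/2$, then*
$$\Gamma\le\log_2D+2\log_2(\log_2D+2)+11.$$

The local lemma readily gives $O(\log D)$ scenarios that form a cover. However, conditioning independent scenarios on forming a cover changes their laws. When $m$ is large, the new laws can concentrate on rare and expensive scenarios, and then (2.1) fails. We avoid this by erasing a small random fraction of the factors before conditioning. Afterwards we fill in the erased factors so as to cancel the bias.

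We use a tail bound and the following form of the local lemma.

**LEMMA 4.1** *Let $W_1,\dots,W_n$ be independent, with values in $[0,1]$ and means at least $\beta$. For every $t\in(0,1)$,*
$$\mathbb P\Big(\sum_iW_i<1\Big)\le t^{-1}\big(1-\beta(1-t)\big)^n.$$

PROOF. Convexity gives $t^w\le1-(1-t)w$ for $w\in[0,1]$. Apply Markov's inequality to $t^{\sum_iW_i}$. $\square$

**LEMMA 4.2** (Erdős and Lovász [11]; Haeupler, Saha and Srinivasan [13]) *Let $F_1,\dots,F_m$ be events, each determined by a subset of a finite family of independent random variables. Suppose each shares a variable with at most $D$ of the others, and $\mathbb P(F_j)\le\gamma(1-\gamma)^D$ for some $\gamma\in(0,1)$. Then the event $G$ that no $F_j$ occurs has positive probability. Moreover, if an event $E$ is determined by variables that enter at most $\Delta$ of the $F_j$ in total, then*
$$\mathbb P(E\mid G)\le(1-\gamma)^{-\Delta}\,\mathbb P(E).$$

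**PROOF OF THEOREM 4.1.** Let $\nu_l$ be the law of the factor $\xi_l$, and put
$$k=n+1,\qquad s=\frac{1-a}{an}\le\frac12,\qquad\gamma=\frac sD,\qquad\theta_l=(1-\gamma)^{\Delta_l}.$$
Then $(1-\gamma)^D\ge1-s$, and (4.1) reads $15D(1-a)^n\le s^2$. We construct $k$ vectors, each with law $\mu$, whose sum dominates $\mathbf 1$.

*Step 1: Erasure.* Let $\zeta^i_l$, for $i\le k$ and $l\le r$, be independent. With probability $\theta_l$, draw $\zeta^i_l$ from $\nu_l$. Otherwise let it be a special symbol $\bot$. Put $W^i_j=\varphi_j(\zeta^i_l:l\in S_j)$ if none of these arguments is $\bot$, and $W^i_j=0$ otherwise. By $D$-locality,
$$\mathbb E[W^i_j]\ge a\prod_{l\in S_j}\theta_l\ge a(1-\gamma)^D\ge a(1-s).$$

Let $F_j$ be the event that $\sum_{i=1}^kW^i_j<1$, and let $G$ be the event that no $F_j$ occurs. Each $F_j$ shares a variable with at most $\sum_{l\in S_j}\Delta_l\le D$ of these events.

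For any fixed $i$, the event $F_j$ implies $\sum_{i'\ne i}W^{i'}_j<1$. This latter event does not involve copy $i$. By Lemma 4.1 with $t=s$, its probability is at most
$$\frac{(1-a(1-s)^2)^n}{s}\le\frac{(1-a+2as)^n}{s}=\frac{(1-a)^n(1+2/n)^n}{s}\le\frac{e^2s}{15D}\le\frac\gamma2\le\gamma(1-\gamma)^D.\tag{4.2}$$
So Lemma 4.2 applies, and $\mathbb P(G)>0$. It also applies after any of the variables of a single copy $i$ are frozen at arbitrary values.

*Step 2: Conditioning.* Fix $i$ and $l$. Let $\mathbb P_w$ be the product measure with $(\zeta^i_1,\dots,\zeta^i_{l-1})$ frozen at $w$. By Step 1, $\mathbb P_w(G)>0$ for every $w$. Define
$$\kappa(\cdot\mid w)=\mathbb P_w(\zeta^i_l\in\cdot\mid G).$$
By Fubini's theorem, this is the conditional law of $\zeta^i_l$ given $(\zeta^i_1,\dots,\zeta^i_{l-1})=w$ under $\mathbb P(\cdot\mid G)$.

The variable $\zeta^i_l$ enters at most $\Delta_l$ of the events $F_j$. So for every Borel set $T$ of values other than $\bot$, Lemma 4.2 gives
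$$\kappa(T\mid w)\le(1-\gamma)^{-\Delta_l}\,\theta_l\,\nu_l(T)=\nu_l(T).\tag{4.3}$$

*Step 3: Completion.* Draw the array $(\zeta^i_l)$ from $\mathbb P(\cdot\mid G)$. If $\zeta^i_l\ne\bot$, set $\xi^i_l=\zeta^i_l$. Otherwise, use fresh randomness to draw $\xi^i_l$ from the measure
$$T\mapsto\frac{\nu_l(T)-\kappa(T\mid w)}{\kappa(\{\bot\}\mid w)},\qquad w=(\zeta^i_1,\dots,\zeta^i_{l-1}).$$
By (4.3) the numerator is a non-negative measure, and its total mass equals the denominator. The denominator is almost surely positive when this case occurs.

By construction, the conditional law of $\xi^i_l$ given $w$ is exactly $\nu_l$. The variables $\xi^i_1,\dots,\xi^i_{l-1}$ are functions of $w$ and of earlier fresh randomness. That randomness is independent of the array and of the randomness used for $\xi^i_l$. Hence the law of $\xi^i_l$ given $\xi^i_1,\dots,\xi^i_{l-1}$ is also $\nu_l$. It follows that $(\xi^i_1,\dots,\xi^i_r)$ has law $\nu_1\otimes\dots\otimes\nu_r$.

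Put $b^i_j=\varphi_j(\xi^i_l:l\in S_j)$. Each $b^i$ has law $\mu$, and $b^i_j\ge W^i_j$. Since $G$ holds, $\sum_ib^i\ge\mathbf 1$. This is a random cover of load $k$, so $\Gamma\le n+1$.

*Step 4: Choice of $n$.* For a sufficiently large constant $C_a$, the integer
$$n=\lceil\lambda^{-1}(\ln D+2\ln\ln(D+2)+C_a)\rceil$$
is at least $2/a$ and satisfies (4.1).

For $a=1/2$, condition (4.1) reads $15Dn^22^{-n}\le1$. Let $L=\log_2D$ and $u=L+2\log_2(L+2)+9$. Then $u\le5.5(L+2)$, since equality holds at $L=0$ and the right side grows faster. Hence
$$15Du^22^{-u}\le\frac{15\cdot5.5^2}{512}<1.$$
The function $u^22^{-u}$ decreases for $u\ge3$, so $n=\lceil u\rceil$ satisfies (4.1). Thus $\Gamma\le u+2$. $\square$

The number of factors per row can be eliminated from the bound. Suppose each row shares a factor with at most $\Delta$ rows, itself included. Group the factors according to the first row that uses them. Each row then uses at most $\Delta$ groups, and each group enters at most $\Delta$ rows. So $\mu$ is $\Delta^2$-local, and $\Gamma\le(2+o(1))\log_2\Delta$ when $\alpha\ge1/2$.

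**4.2 Arbitrary Measures.** Every measure is $m$-local, so Theorem 4.1 gives the last row of Table 1. Under the mean condition of [3], a cover of random length improves the lower order terms.

**THEOREM 4.2** *If $\alpha\ge1/2$, and in particular if $\mathcal U$ is symmetric about $b^0$ and $\mathbb E_\mu[b]\ge b^0$, then for every instance*
$$z_{Rob}\le\big(\log_2m+\log_2(\log_2m+2)+6\big)\cdot z_{Stoch}.$$

PROOF. Draw $V_1,V_2,\dots$ independently from $\mu$, and let $N$ be the first time that their sum dominates $\mathbf 1$. The event $\{N\ge i\}$ is independent of $V_i$. Hence
$$\mathbb E\Big[\sum_{i\le N}f(V_i)\Big]=\mathbb E[N]\,\mathbb E_\mu[f(b)]$$
for all Borel $f\ge0$, and it suffices to bound $\mathbb E[N]$.

For $n\ge2$, Lemma 4.1 with $t=1/n$ and a union bound give $\mathbb P(N>n)\le e\,m\,n\,2^{-n}$. Thus, for every integer $n_0\ge2$,
$$\mathbb E[N]\le n_0+e\,m\sum_{n\ge n_0}n2^{-n}=n_0+2e\,m\,(n_0+1)2^{-n_0}.$$
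Let $L=\log_2m$, $u=L+\log_2(L+2)+3$ and $n_0=\lceil u\rceil$. Then $u+1\le2.5(L+2)$, and $(u+1)2^{-u}$ is decreasing in this range. So the last term is at most $5e/8<2$, and $\mathbb E[N]\le u+3$. $\square$

**4.3 Large Stochasticity Gap Examples.** We show that the leading terms in Theorems 4.1 and 4.2 cannot be improved. Taking $m=D$ gives the claim for $D$-local measures.

**THEOREM 4.3** *Let $\mathcal U=[0,1]^m$.*

*(i) For every $m\ge1$, there is a measure with full support, $\alpha\ge1/2$ and $\Gamma>\log_2(m+1)$.*

*(ii) For fixed $a\in(0,1)$ and all large $m$, there is a measure with full support, $\alpha\ge a$ and $\Gamma\ge\lambda^{-1}\ln m-O_a(\ln\ln m)$, where $\lambda=-\ln(1-a)$.*

PROOF. In both parts we apply Lemma 2.3 with $q\equiv1$. It suffices to find a finitely supported measure whose means strictly exceed the required value and whose support has no short cover.

(i) Let $g=\lfloor\log_2(m+1)\rfloor$. Label the rows by non-zero vectors $u_j\in\mathbb F_2^g$, using each such vector at least once. Let $w$ be a uniformly random non-zero vector of $\mathbb F_2^g$. Put $b_j=1-\varepsilon$ if $\langle w,u_j\rangle=1$, and $b_j=0$ otherwise. For small $\varepsilon>0$,
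$$\mathbb E[b_j]=(1-\varepsilon)\frac{2^{g-1}}{2^g-1}>\frac12.$$

Suppose $w_1,\dots,w_N$ give a cover. Every row needs two non-zero entries, so no non-zero vector is orthogonal to all of $w_2,\dots,w_N$. These vectors therefore span $\mathbb F_2^g$, and $N\ge g+1>\log_2(m+1)$.

(ii) Let $k$ be large, $M=k^2$ and $s=\lfloor aM\rfloor+1$. Choose $T_1,\dots,T_m$ independently and uniformly among the $s$-element subsets of $\{1,\dots,M\}$. A fixed $k$-element set is disjoint from $T_j$ with probability
$$\prod_{i=0}^{k-1}\Big(1-\frac{s}{M-i}\Big)\ge\Big(1-\frac{s}{M-k}\Big)^k\ge c_a(1-a)^k$$
for some constant $c_a>0$, because $s/(M-k)=a+O(1/k)$. Suppose that
$$m\,c_a(1-a)^k\ge2k\ln k.\tag{4.4}$$
Then the expected number of $k$-element sets that meet every $T_j$ is at most $\binom Mke^{-2k\ln k}<1$. Fix $T_1,\dots,T_m$ for which there is no such set.

Let $w$ be uniform on $\{1,\dots,M\}$, and let $b_j$ be the indicator of $w\in T_j$. The means equal $s/M>a$, and every cover has more than $k$ entries. The largest $k$ satisfying (4.4) is $\lambda^{-1}\ln m-O_a(\ln\ln m)$. $\square$

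**5. Conclusions.** We have determined how well a static robust solution approximates a two-stage stochastic problem with integer recourse and right hand side uncertainty. The gap equals the least load of a random cover. For symmetric sets and measures, the factor of two of Bertsimas and Goyal remains valid, and no polynomial time algorithm improves it by a constant unless $\mathrm P=\mathrm{NP}$. Under their mean condition alone, the worst case is $4$ for monotone factor models, $6$ for exchangeable measures, and $(1+o(1))\log_2D$ for $D$-local measures.

Two questions remain open. Our upper and lower bounds for arbitrary measures with $\alpha\ge1/2$ differ by $\log_2\log_2m+O(1)$, and we do not know the true second-order term. We also do not know whether the gap is bounded by a function of $\alpha$ alone for all log-concave measures.
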